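# Sharp Distribution-Dependent Regret for HyperAgent and Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAgent explores by multiplying an incrementally updated $d\times M$ random factor with a random index $\zeta$. Li, Xu and Luo [2024] bound its regret in linear bandits through a ratio of concentration and anti-concentration constants of $\zeta$. That ratio is of order $M^{3/2}$ for ensemble sampling and was left undetermined for sparse indices. We replace it with a quantity for which we also prove lower bounds. Suppose that $M\gtrsim d\log T$ and that $\zeta$ is isotropic and either sub-Gaussian or of norm $O(\sqrt M)$. On adaptively chosen decision sets with at most $K\le\infty$ actions, the regret is

$$O\Big(d\sqrt T\log T\cdot\sqrt{\min\{d,\ \log 2K+Q_K\,d\log T/M\}}\Big),$$

where $Q_K$ is the largest value of $\mathbb E\max_{i\le K}\langle v_i,\zeta\rangle^2$ over unit vectors $v_i$. On compact sets, every such index distribution therefore gives $O(d^{3/2}\sqrt T\log T)$. This improves the best known bounds for HyperAgent and for ensemble sampling, and it is tight up to constants. On finite sets, the bound is tight up to logarithms for coordinate-symmetric indices when decision sets may depend on the agent's parameters. The proof also establishes the exceedance guarantee for Rademacher perturbations conjectured by Janz, Akhavan and Szepesvári [2026].

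## 1 Introduction

An agent that makes online decisions on top of a large pretrained model needs uncertainty estimates that are cheap to update. In content moderation, for example, each human label should influence the next decision, while the stream of posts may react to earlier decisions. HyperAgent meets this need with a hypermodel, which maps a random index to a plausible reward function. The designer must choose the law of that index, called the *reference distribution*. Gaussian indices mix all columns of the hypermodel, sparse indices mix a few, and coordinate indices select one, which gives ensemble sampling.

Theorem 2 of Li et al. [2024] quantifies this choice. Their bound is proportional to $\rho(P_\zeta)/p(P_\zeta)$, where $\rho$ bounds the size of an index sample and $p$ is a probability of optimism in the worst direction of $\mathbb R^M$. They observe that the resulting $M^{3/2}$ growth for ensembles disagrees with their experiments. Janz et al. [2026] later removed most of this loss for ensembles with Gaussian perturbations on a fixed decision set. Other references, other perturbations and the tightness of these bounds remained open.

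### 1.1 Key Contributions

We analyze the same algorithm, with its inflation coefficient enlarged by a constant factor.

**Theoretical understanding**

- **A stronger tracking lemma.** Every prediction of the learned hypermodel is a sub-Gaussian variable plus a remainder of relative variance $O(d\log T/M)$, even when the index is far from sub-Gaussian (Lemma 1).
- **An improved regret bound.** The factor $1/p(P_\zeta)$ disappears, and $\rho(P_\zeta)$ is replaced by a quantity that never exceeds $\sqrt d$ (Theorem 2).
- **Matching lower bounds.** We determine the worst-case regret up to constants on compact sets, and up to logarithms on finite sets for all five references of Li et al. [2024] (Theorem 3).

**Practical guidance**

- With compact sets, or a bounded number of actions per round, all admissible references have the same guarantee.
- With many but finitely many actions, the choice can matter. There are environments with $\tilde O(d)$ actions per round in which coordinate indices lose a factor $\tilde\Omega(\sqrt d)$ against Gaussian indices.

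## 2 Problem formulation and HyperAgent algorithm

### 2.1 Sequential decision-making under uncertainty

We identify actions with their features. In round $t\le T$, where $T\ge2$, the agent receives a nonempty compact set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. It selects $X_t\in\mathcal A_t$ and observes $Y_t=\langle X_t,\theta^*\rangle+\eta_t$, with $\|\theta^*\|\le1$. The regret is

$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{a\in\mathcal A_t}\langle a-X_t,\theta^*\rangle .$$

Let $\mathcal F_t$ contain everything generated before the agent draws its round-$t$ index $\zeta_t$, including $\mathcal A_t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**Assumption 1.** $\mathbb E[e^{x\eta_t}\mid\mathcal F_t,\zeta_t]\le e^{x^2/2}$ for all real $x$.

The set $\mathcal A_t$ may depend on the entire past, including the agent's current parameters. We call an environment *history-based* if it uses only past sets, actions, rewards and its own randomness.

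### 2.2 HyperAgent, hypermodel and index sampling

Fix $\lambda\ge1$. Let $\mathbf Z_0\in\mathbb R^{d\times M}$ have independent rows from a perturbation distribution $P_z$, and draw a fresh $\mathbf z_t\sim P_z$ after each reward. Linear HyperAgent incrementally maintains

$$V_t=\lambda I+\sum_{i\le t}X_iX_i^\top,\qquad \mathbf S_t=\sqrt\lambda\,\mathbf Z_0+\sum_{i\le t}X_i\mathbf z_i^\top,$$

together with $\Sigma_t=V_t^{-1}$, $\mu_t=\Sigma_t\sum_{i\le t}X_iY_i$ and $\mathbf A_t=\Sigma_t\mathbf S_t$. It draws a fresh $\zeta_t\sim P_\zeta$ and plays

$$X_t\in\arg\max_{a\in\mathcal A_t}\langle a,\ \mu_{t-1}+b_t\mathbf A_{t-1}\zeta_t\rangle .$$

The inflation $b_t$ is $\mathcal F_t$-measurable, and ties are broken by a fixed measurable rule.

**Assumption 2 (Admissible distributions).** For some $\sigma\ge1$:

1. $\mathbb E e^{\langle h,\mathbf z\rangle}\le e^{\sigma^2\|h\|^2/(2M)}$ for all $h$, and $\mathbb E e^{-x\|\mathbf z\|^2}\le e^{-x/2}$ for $0\le x\le M/\sigma^2$.
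2. $\mathbb E\zeta\zeta^\top=I_M$. In addition, either $\|\zeta\|\le\sigma\sqrt M$ almost surely, or $\mathbb Ee^{\langle h,\zeta\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$.

Part 1 covers every perturbation allowed by Li et al. [2024], as well as independent sub-Gaussian coordinates (Appendix D). Part 2 covers their five references. It does not require $\bar\zeta:=\mathbb E\zeta$ to vanish, so it also covers plain ensemble sampling, where $\zeta$ is uniform on $\{\sqrt M e_j\}_{j\le M}$. Isotropy implies $\|\bar\zeta\|\le1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$. Unnumbered constants may change between occurrences. For $\delta\in(0,1/8]$, put

$$\Lambda=d\log(2T)+\log(1/\delta),\qquad \varepsilon=\sqrt{\Lambda/M},$$

$$\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\det V_{t-1}/\lambda^d)} .$$

## 3 Theoretical analysis

We begin with a one-step bound for any agent that maximizes a randomly perturbed linear model. It uses a first-moment condition where the usual analysis uses reasonableness and optimism.

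**Definition 1 (Covering in mean).** A centered integrable random vector $\xi$ *covers* $e\in\mathbb R^d$ if $\mathbb E\langle x,\xi\rangle_+\ge|\langle x,e\rangle|$ for all $x\in\mathbb R^d$.

**Theorem 1 (General regret bound).** *Let $\mathcal A$ be compact, let $\xi$ cover $\theta^*-\nu$, and let $X$ maximize $\langle a,\nu+\xi\rangle$ over $\mathcal A$. Then*

$$\mathbb E\max_{a\in\mathcal A}\langle a-X,\theta^*\rangle\le2\,\mathbb E\langle X,\xi\rangle .$$

*Proof.* Let $x_0$ maximize $\langle a,\nu\rangle$. Write $g(a)=\langle x_0-a,\nu\rangle\ge0$ and $e=\theta^*-\nu$. Define

$$G=\max_{a\in\mathcal A}\{\langle a-x_0,\xi\rangle-g(a)\}=\langle X-x_0,\xi\rangle-g(X).$$

Since $G\ge0$, we have $G\ge\langle a-x_0,\xi\rangle_+-g(a)$ for every $a$. Taking expectations gives the deterministic inequality

$$|\langle a-x_0,e\rangle|\le\mathbb EG+g(a)\qquad\text{for all }a\in\mathcal A .$$

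Apply it to an optimal action $a^*$ and to $X$:

$$\langle a^*-X,\theta^*\rangle=\langle a^*-x_0,e\rangle-g(a^*)+g(X)-\langle X-x_0,e\rangle\le2\mathbb EG+2g(X).$$

The right side has expectation $2\mathbb E\langle X-x_0,\xi\rangle=2\mathbb E\langle X,\xi\rangle$. ∎

### 3.1 Insight from linear HyperAgent

Let $\Gamma_t=V_t^{-1/2}\mathbf S_t$. For $a\ne0$,

$$\langle a,\mathbf A_t\zeta\rangle=\|a\|_{\Sigma_t}\langle\Gamma_t^\top u,\zeta\rangle,\qquad u=\Sigma_t^{1/2}a/\|a\|_{\Sigma_t}. \tag{1}$$

The agent thus projects $\zeta$ only onto the row space of $\Gamma_t$. The next lemma shows that this space avoids the bad directions of $P_\zeta$, however the data are collected. Define

$$\|U\|_{\psi_2}=\inf\{x>0:\mathbb Ee^{U^2/x^2}\le2\},\qquad \|y\|_\psi=\|\langle y,\zeta\rangle\|_{\psi_2}.$$

**Lemma 1 (Incremental distribution tracking).** *There are constants $C_0,C_1\ge1$ such that, if $M\ge C_0\Lambda$, then with probability at least $1-\delta$ the following event $\mathcal G_t$ holds for all $0\le t\le T$. For every unit $u\in\mathbb R^d$, the vector $v=\Gamma_t^\top u$ satisfies $1/4\le\|v\|\le C_1$ and has a decomposition*

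$$v=y+r,\qquad \|y\|_\psi\le C_1,\qquad \|r\|+|\langle v,\bar\zeta\rangle|\le C_1\varepsilon .$$

The proof is in Appendix A. We may enlarge $C_0$ without changing $C_1$, and we do so below.

**Proposition 1 (Exploration).** *There is $c_0>0$ such that, on $\mathcal G_t$, every $v$ as above satisfies*

$$\mathbb E_\zeta\langle v,\zeta-\bar\zeta\rangle_+\ge c_0,\qquad |\langle v,\bar\zeta\rangle|\le\frac{c_0}4,\qquad \mathbb P_\zeta\Big(\langle v,\zeta\rangle\ge \frac{c_0}4\Big)\ge \frac{c_0^2}{4C_1^2}.$$

**Remark 1.** For plain ensemble sampling, the last inequality says that a constant fraction of members exceed a constant self-normalized threshold, in all directions and at all times up to $T$. Janz et al. [2026] proved this for Gaussian perturbations by a Brownian embedding. They conjectured an analogue for other laws, such as Rademacher. Proposition 1 proves it in the direction-uniform form that their regret analysis uses.

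The reference distribution still affects the remainder $r$, through the following quantity.

**Definition 2.** For finite $K$, let

$$Q_K=\max_{\|v_1\|,\dots,\|v_K\|\le1}\mathbb E\max_{i\le K}\langle v_i,\zeta\rangle^2,\qquad W_K^2=\min\Big\{d,\ \log(2K)+\frac{\Lambda}{M}Q_K\Big\}.$$

Set $W_\infty^2=d$.

**Proposition 2 (Cost of exploration).** *On $\mathcal G_t$, every set $\mathcal A$ with at most $K\le\infty$ elements satisfies*

$$\mathbb E_\zeta\sup_{a\in\mathcal A}\frac{\langle a,\mathbf A_t\zeta\rangle^2}{\|a\|_{\Sigma_t}^2}\le CW_K^2\qquad(\text{with }0/0=0).$$

| Reference | $Q_K$ |
|---|---|
| Any admissible reference | at most $\min\{K,M\}$ |
| Gaussian, sphere, cube | $O(\log 2K)$ |
| Coordinate, plain ensemble | $\min\{K,M\}$ |
| $s$-sparse | between $c\min\{K,M/s\}$ and $\min\{K,C(M/s)\log2K\}$ |

Table 1: Values of $Q_K$, derived in Appendix D.

**Theorem 2 (Distribution-dependent regret bound).** *Let Assumptions 1 and 2 hold, let $M\ge C_0\Lambda$, and suppose $|\mathcal A_t|\le K\le\infty$ for all $t$. If $2\beta_t/c_0\le b_t\le b$ for all $t$, then with probability at least $1-4\delta$,*

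$$R(T)\le C\,W_K\,b\,\sqrt{T\Big(d\log\Big(1+\frac T{\lambda d}\Big)+\log\frac1\delta\Big)} .$$

*In particular, $\lambda=1$ and $b=O(\sqrt\Lambda)$ give $R(T)\le CW_K\Lambda\sqrt T$.*

Appendix B proves both propositions and the theorem.

| Analysis | Reference | Compact sets | At most $K$ actions |
|---|---|---|---|
| Li et al. [2024, 2025] | Gaussian, sphere, cube | $\sqrt{d\log T}$ | $\sqrt{\log 2K}$ |
| Li et al. [2024, 2025] | coordinate | $(d\log T)^{3/2}$ | $(d\log T)^{3/2}$ |
| Janz et al. [2026] | plain ensemble | $\sqrt{d\log T}$ | $\sqrt{d\log T}$ |
| **Theorem 2** | **every admissible reference** | $\sqrt d$ | $W_K=O(\sqrt{\min\{d,K\}})$ |

Table 2: Order of the regret divided by $d\sqrt T\log T$, for $M\asymp d\log T$ and constant $\delta$. The third row assumes Gaussian perturbations and a fixed decision set.

**Remark 2.** On compact sets, Theorem 2 removes the remaining $\sqrt{\log T}$ gap between these algorithms and the bound for exact Thompson sampling [Agrawal and Goyal, 2013]. With two actions per round, as in content moderation, it gives ordinary ensemble sampling regret $O(d\sqrt T\log T)$ under adaptive contexts. For ensembles the bound is nonincreasing in $M$, which removes the discrepancy noted in Remark 8 of Li et al. [2024].

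### 3.2 Sharpness

**Theorem 3 (Distribution-dependent lower bound).** *Let Assumption 2 hold, with $\lambda=1$, $d\ge12$ and $C_0\Lambda\le M\le T^{1/8}$. Let $b_t=b$ be constant, with $C\sqrt\Lambda\le b\le M$. For every finite $K$ there is an environment, with standard Gaussian noise and at most $CK\log M$ actions per round, in which*

$$\mathbb ER(T)\ge c\,\omega\,b\sqrt{dT\log T}.$$

*This holds in each of the following cases.*

1. *$\omega^2=\min\{d,\log2K\}$. The environment is history-based.*
2. *$P_\zeta$ is invariant under permutations and sign changes of coordinates, and $\omega^2=\min\{d,\log2K\}+(d/M)Q_K$. The environment also observes $\mathbf A_{t-1}$, but not $\zeta_t$.*

**Corollary 1.** *In this parameter range, take $\delta=1/T$ and $b=C\sqrt\Lambda$ with $C$ sufficiently large.*

1. *On compact sets, the worst-case expected regret is $\Theta(d^{3/2}\sqrt T\log T)$ for every admissible pair $(P_\zeta,P_z)$.*
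2. *On sets with at most $K$ actions, where $K\ge C\log^2M$, Theorem 2 is tight up to a constant for sub-Gaussian references. It is tight up to a factor $O(\sqrt{\log T\log M})$ for every reference with the invariance in Theorem 3.*

Both statements are proved in Appendix C.

**Remark 3.** Take $K=M\asymp d\log T$ in Theorem 3. Coordinate indices then incur regret $\Omega(d^{3/2}\sqrt T\log T)$. On all decision sets of the same size, Gaussian indices incur $O(d\sqrt{T\log M}\log T)$. Li et al. [2024] argued for an advantage of mixed indices by comparing upper bounds. Our results prove such an advantage in this finite regime, and show that it is at most a constant factor in the worst case over compact sets.

## 4 Related works

**Scalable uncertainty estimation and exploration.** Ensemble sampling is due to Lu and Van Roy [2017]. Janz et al. [2024] obtained regret $(d\log T)^{5/2}\sqrt T$ with $M\asymp d\log T$. Lee and Oh [2024] obtained $\tilde O(d^{3/2}\sqrt T)$ for $K$ fixed arms with $M\asymp K\log T$. The closest results to ours are those in Table 2.

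Hwang and Oh [2026] periodically redraw the ensemble from an exact Gaussian law. This reduces its size to $O(d\log d+d\log\log T)$ and gives regret $\tilde O(d\sqrt{T\log K})$ on oblivious finite sets. Their algorithm and adversary differ from ours, so our theorems neither imply nor contradict those results.

**Other algorithms.** Our lower bounds concern HyperAgent with the stated inflation. They are not minimax lower bounds. OFUL attains $\tilde O(d\sqrt T)$ by maximizing a nonlinear score [Abbasi-Yadkori et al., 2011]. Gopalan [2026] attains $O(d\sqrt T)$ on a fixed set by staged Gaussian sampling. Jin [2026] gives nearly minimax rates for adaptive finite sets, using algorithms that are not polynomial-time.

**Techniques.** Theorem 1 follows the convexity viewpoint of Abeille and Lazaric [2017]. Gopalan [2026] also bounds regret through $\mathbb E\langle X,\xi\rangle$ without a probability of optimism. Our net argument follows Li et al. [2024] and Janz et al. [2024], and our norm lower bound is a variant of sequential random projection [Li, 2024]. Lemma 1 draws on two classical ideas: typical projections of high-dimensional distributions look Gaussian [Diaconis and Freedman, 1984], and random subspaces avoid compressible vectors (see Rudelson and Vershynin [2008]). Its main tool is the comparison theorem of Talagrand [1987].

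## 5 Conclusion and future directions

Once $M\gtrsim d\log T$, every admissible reference explores sufficiently. The references differ in the cost of that exploration, which is governed by $Q_K$. Three questions remain.

- *Weaker adversaries.* Is the $Q_K$ term necessary in history-based or oblivious environments?
- *Sparse perturbations.* Coordinate perturbations do not satisfy Assumption 2 with constant $\sigma$ and need a different argument.
- *Learned features.* Does an analogue of Lemma 1 hold when the feature map is trained online?

## Appendix A. Incremental distribution tracking in Lemma 1

### A.1 Probability tools

Expanding the exponential and applying Jensen's inequality give

$$\mathbb EU^2\le\|U\|_{\psi_2}^2,\qquad \mathbb EU^4\le2\|U\|_{\psi_2}^4,\qquad \mathbb E\max_{i\le K}U_i^2\le\log(2K)\max_i\|U_i\|_{\psi_2}^2. \tag{2}$$

Also, if $\mathbb Ee^{xU}\le e^{s^2x^2/2}$ for all $x$, then $\|U\|_{\psi_2}\le Cs$.

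**Fact 1 (Talagrand's comparison theorem).** *Let $\xi\in\mathbb R^M$ satisfy $\mathbb Ee^{\langle h,\xi\rangle}\le e^{\|h\|^2/2}$ for all $h$. Let $N$ be a norm with $N\le L\|\cdot\|$, and let $g\sim N(0,I_M)$. For a universal constant $C$ and all $x\ge0$,*

$$\mathbb P\big(N(\xi)>C(\mathbb EN(g)+Lx)\big)\le2e^{-x^2}.$$

This follows from Theorems 8.5.5 and 8.6.1 of Vershynin [2018], applied to the unit ball of the dual norm.

### A.2 Proof of Lemma 1

**A norm that encodes the decomposition.** Assume $M\ge\Lambda$, so that $\varepsilon\le1$, and define

$$N(v)=\min_y\Big\{\|y\|_\psi+\frac{\|v-y\|}\varepsilon\Big\}+\frac{|\langle v,\bar\zeta\rangle|}\varepsilon .$$

Isotropy and (2) give $\|y\|\le\|y\|_\psi$. Hence $N$ is a norm with $\|v\|\le N(v)\le2\|v\|/\varepsilon$. Substituting $x=V_t^{-1/2}u$, it suffices to prove

$$N(\mathbf S_t^\top x)\le C_1\|x\|_{V_t},\qquad \|\mathbf S_t^\top x\|\ge\tfrac14\|x\|_{V_t}\qquad\text{for all }x\text{ and }0\le t\le T. \tag{3}$$

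We first show that $\mathbb E\|g\|_\psi\le C\sqrt M$. For a sub-Gaussian reference, this follows from $\|g\|_\psi\le C\|g\|$. If instead $\|\zeta\|\le\sigma\sqrt M$, let

$$J(g)=\mathbb E_\zeta\exp\big(\langle g,\zeta\rangle^2/(4\sigma^2M)\big)\ge1 .$$

Integrating over $g$ first gives $\mathbb EJ(g)\le\sqrt2$. By Jensen's inequality,

$$\mathbb E_\zeta\exp\big(\langle g,\zeta\rangle^2/(4\sigma^2MJ(g))\big)\le J(g)^{1/J(g)}<2 .$$

Thus $\|g\|_\psi^2\le4\sigma^2MJ(g)$, which proves the claim. Since $1/\varepsilon\le\sqrt M$ and $\|\bar\zeta\|\le1$, we conclude that

$$\mathbb EN(g)\le C\sqrt M. \tag{4}$$

**One direction and one variance level.** Label the rows of $\mathbf Z_0$ as $\mathbf z_{1-d},\dots,\mathbf z_0$, and set $X_{j-d}=\sqrt\lambda e_j$ for $1\le j\le d$. With sums starting at $1-d$, we then have $\mathbf S_t=\sum_{i\le t}X_i\mathbf z_i^\top$ and $V_t=\sum_{i\le t}X_iX_i^\top$.

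Fix a unit vector $x$ and a level $\ell>0$. Put

$$a_i=\langle x,X_i\rangle\mathbf 1\{x^\top V_ix\le\ell\},\qquad p_t=\sum_{i\le t}a_i^2\le\ell,\qquad \xi_t=\sum_{i\le t}a_i\mathbf z_i .$$

Each $a_i$ is determined before $\mathbf z_i$ is drawn. If $\|x\|_{V_t}^2\le\ell$, then $\xi_t=\mathbf S_t^\top x$ and $p_t=\|x\|_{V_t}^2$.

*Upper tail.* The process $\exp(\langle h,\xi_t\rangle-\sigma^2\|h\|^2p_t/(2M))$ is a supermartingale. So Fact 1 applies to $\xi_t\sqrt{M/(\sigma^2\ell)}$, with $L=2/\varepsilon$. Using (4) and $\sqrt\Lambda/\varepsilon=\sqrt M$, we obtain for every $k\ge1$

$$\mathbb P\big(N(\xi_t)>C\sqrt{k\ell}\big)\le2e^{-k\Lambda}. \tag{5}$$

*Lower tail.* Let $\gamma=M/(8\sigma^2\ell)$ and $\gamma_i=\gamma(1+p_i/\ell)/2\in[\gamma/2,\gamma]$. Condition on everything before $\mathbf z_i$. Since $2\gamma_ia_i^2\le M/\sigma^2$, Cauchy–Schwarz and Assumption 2 give

$$\mathbb E\exp\big(-2\gamma_ia_i\langle\xi_{i-1},\mathbf z_i\rangle-\gamma_ia_i^2\|\mathbf z_i\|^2\big)\le\exp\Big(\frac{4\sigma^2\gamma^2a_i^2}M\|\xi_{i-1}\|^2-\frac{\gamma a_i^2}4\Big).$$

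The coefficient $4\sigma^2\gamma^2a_i^2/M$ equals $\gamma_i-\gamma_{i-1}$. Therefore $\exp(-\gamma_t\|\xi_t\|^2+\gamma p_t/4)$ is a supermartingale with initial value one. Markov's inequality yields

$$\mathbb P\big(p_t\ge\ell/2,\ \|\xi_t\|^2\le p_t/8\big)\le e^{-\gamma\ell/16}=e^{-M/(128\sigma^2)}. \tag{6}$$

**Discretization.** For unit $x$ and $0\le t\le T$, we have $\|x\|^2_{V_t}\in[\ell/2,\ell)$ for some $\ell=2^j\lambda$ with $1\le j\le1+\log_2(1+T)$.

For $\iota\in(0,1)$, take a net of the unit sphere with radius $\iota/\sqrt{1+T}$ and at most $(1+2\sqrt{1+T}/\iota)^d$ points. Since $\lambda\ge1$, every unit $x$ has a net point $x'$ with

$$\|x-x'\|_{V_t}\le\iota\sqrt\lambda\le\iota\|x\|_{V_t}.$$

For constant $\iota$, the logarithm of the number of triples (net point, time, level) is $O(d\log2T)$.

First take $\iota=1/2$, and apply (5) with a sufficiently large constant $k$. With probability at least $1-\delta/2$, we have $N(\mathbf S_t^\top x')\le C\|x'\|_{V_t}$ for all net points and times. The finite number $q_t=\max_{x\neq0}N(\mathbf S_t^\top x)/\|x\|_{V_t}$ then satisfies $q_t\le3C/2+q_t/2$. This proves the first part of (3) and fixes $C_1$, using only $M\ge\Lambda$.

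Next choose a constant $\iota$ with $(1-\iota)/\sqrt8-\iota C_1\ge1/4$. If $C_0$ is large enough, (6) gives $\|\mathbf S_t^\top x'\|\ge\|x'\|_{V_t}/\sqrt8$ on this second net at all times, with probability at least $1-\delta/2$. For every unit $x$,

$$\|\mathbf S_t^\top x\|\ge\|\mathbf S_t^\top x'\|-C_1\|x-x'\|_{V_t}\ge\tfrac14\|x\|_{V_t}.$$

This proves the second part of (3). ∎

## Appendix B. Regret analysis

### B.1 Proof of Proposition 1

Define $c_0$ by $4c_0=8^{-3}/(\sqrt2C_1^2)$, and enlarge $C_0$ so that $C_1\varepsilon\le c_0/4$. In the decomposition $v=y+r$ we then have $\|y\|\ge1/8$. Hölder's inequality, isotropy and (2) give

$$\mathbb E|\langle y,\zeta\rangle|\ge\frac{\|y\|^3}{(\mathbb E\langle y,\zeta\rangle^4)^{1/2}}\ge4c_0 .$$

Hence $\mathbb E|\langle v,\zeta-\bar\zeta\rangle|\ge4c_0-\|r\|-|\langle v,\bar\zeta\rangle|\ge2c_0$. The variable is centered, so its positive part has mean at least $c_0$.

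The bound on $|\langle v,\bar\zeta\rangle|$ follows from $C_1\varepsilon\le c_0/4$. Finally, Cauchy–Schwarz gives

$$3c_0/4\le\mathbb E\langle v,\zeta\rangle_+\le c_0/4+C_1\,\mathbb P(\langle v,\zeta\rangle\ge c_0/4)^{1/2}.\qquad∎$$

### B.2 Proof of Proposition 2

By (1), the quantity to bound is $\mathbb E\sup_a\langle v_a,\zeta\rangle^2$, where $v_a=\Gamma_t^\top u_a$ and $\|u_a\|=1$. It is at most $\mathbb E\|\Gamma_t\zeta\|^2=\|\Gamma_t\|_F^2\le C_1^2d$.

For finite $K$, decompose $v_a=y_a+r_a$. By (2) and Definition 2,

$$\mathbb E\max_a\langle v_a,\zeta\rangle^2\le2\mathbb E\max_a\langle y_a,\zeta\rangle^2+2\mathbb E\max_a\langle r_a,\zeta\rangle^2\le2C_1^2\big(\log2K+\varepsilon^2Q_K\big).\qquad∎$$

### B.3 Proof of Theorem 2

We use two results of Abbasi-Yadkori et al. [2011, Theorem 2 and Lemma 11]. First, with probability at least $1-\delta$, the event

$$\mathcal E_t=\{\|\mu_{t-1}-\theta^*\|_{V_{t-1}}\le\beta_t\}$$

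holds for all $t$. Second, $\sum_t\|X_t\|^2_{\Sigma_{t-1}}\le2d\log(1+T/(\lambda d))$ always holds.

Condition on $\mathcal F_t$, and suppose the $\mathcal F_t$-measurable event $\mathcal E_t\cap\mathcal G_{t-1}$ occurs. Set

$$\nu=\mu_{t-1}+b_t\mathbf A_{t-1}\bar\zeta,\qquad \xi=b_t\mathbf A_{t-1}(\zeta_t-\bar\zeta).$$

By (1) and Proposition 1, every $x$ satisfies

$$|\langle x,\theta^*-\nu\rangle|\le(\beta_t+b_tc_0/4)\|x\|_{\Sigma_{t-1}}\le b_tc_0\|x\|_{\Sigma_{t-1}}\le\mathbb E_t\langle x,\xi\rangle_+ .$$

So $\xi$ covers $\theta^*-\nu$. Theorem 1, Cauchy–Schwarz and Proposition 2 now give

$$\mathbb E_t\Delta_t\le2\mathbb E_t\langle X_t,\xi\rangle\le CbW_K\big(\mathbb E_t\|X_t\|_{\Sigma_{t-1}}^2\big)^{1/2}. \tag{7}$$

The contribution of $\bar\zeta$ is absorbed here because $|\langle v,\bar\zeta\rangle|\le c_0/4$ and $W_K^2\ge\log2$.

For $U_t\in[0,1]$ we have $\mathbb E_te^{U_t}\le e^{2\mathbb E_tU_t}$ and $\mathbb E_te^{-U_t}\le e^{-\mathbb E_tU_t/2}$. Apply Markov's inequality to the resulting supermartingales, with $U_t=\Delta_t/2$ and $U_t=\|X_t\|^2_{\Sigma_{t-1}}$ respectively. With probability at least $1-2\delta$,

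$$R(T)\le2\sum_t\mathbb E_t\Delta_t+2\log\frac1\delta,\qquad \sum_t\mathbb E_t\|X_t\|^2_{\Sigma_{t-1}}\le4d\log\Big(1+\frac T{\lambda d}\Big)+2\log\frac1\delta .$$

Sum (7) and apply Cauchy–Schwarz over $t$. Since $R(T)\le2T$, the additive term $2\log(1/\delta)$ in the regret can be replaced by $2\sqrt{T\log(1/\delta)}$, which the stated bound absorbs. The total failure probability is at most $4\delta$. ∎

## Appendix C. Lower bounds

### C.1 Choosing directions

**Lemma 2.** *Let $\Gamma\in\mathbb R^{d\times M}$ satisfy $\Gamma\Gamma^\top\succeq I/16$, and let $U\subseteq\mathbb R^d$ be a subspace of dimension $n\ge d/2$. In either case of Theorem 3, there are random unit vectors $u_1,\dots,u_K\in U$, independent of $\zeta$, such that*

$$m:=\max_i|\langle u_i,\Gamma\zeta\rangle|\qquad\text{satisfies}\qquad\mathbb Em^2\ge c_2\omega^2 .$$

*In case 1, their law depends only on $U$.*

*Proof.* Let $B=\mathrm{Proj}_U\Gamma$. Then $\mathbb E\|B\zeta\|^2=\|B\|_F^2\ge n/16$.

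For case 1, take $u_i=g_i/\|g_i\|$, where the $g_i$ are independent standard Gaussian vectors in $U$. For a unit $x\in U$, Cauchy–Schwarz and the standard estimates for Gaussian maxima give

$$\mathbb E\max_i\langle u_i,x\rangle^2\ge\frac{(\mathbb E\max_i|\langle g_i,x\rangle|)^2}{\mathbb E\max_i\|g_i\|^2}\ge\frac{c\log2K}{n+\log2K}.$$

Applying this in the direction of $B\zeta$ yields $\mathbb Em^2\ge c\min\{d,\log2K\}$.

For case 2, let $v_1,\dots,v_K$ attain $Q_K$, and let $\Pi$ be a uniformly random signed permutation matrix. Take $u_i=B\Pi v_i/\|B\Pi v_i\|$, using any unit vector of $U$ if the denominator vanishes. By invariance, $\zeta'=\Pi^\top\zeta$ has law $P_\zeta$ and is independent of $\Pi$. Moreover,

$$\mathbb E[\Pi^\top B^\top B\Pi]=fI,\qquad f=\|B\|_F^2/M\ge d/(32M).$$

Let $j=j(\zeta')$ maximize $|\langle v_j,\zeta'\rangle|$, and put $h=\langle v_j,\zeta'\rangle$. Integrating over $\Pi$ first,

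$$fQ_K=\mathbb E\big[h\langle B\Pi v_j,B\Pi\zeta'\rangle\big]\le\mathbb E\big[|h|\,\|B\Pi v_j\|\,m\big]\le\sqrt{fQ_K}\sqrt{\mathbb Em^2}.$$

Thus $\mathbb Em^2\ge fQ_K$. Choosing between the two constructions with a fair coin proves the lemma. ∎

### C.2 Proof of Theorem 3

The environment offers actions whose loss is quadratic in their uncertainty. The agent selects an uncertainty proportional to $m$, and so pays a loss proportional to $m^2$.

**Parameters.** Assumption 2 implies $\mathbb E\|\zeta\|^4\le CM^2$. Set $\tau_0^2=c_2/8$. Choose $\bar\tau=C_2M\ge\tau_0$, with $C_2$ large enough that $C_1^4\,\mathbb E\|\zeta\|^4/\bar\tau^2\le c_2/8$. Let

$$\mathcal T=\{2^j\tau_0:j\ge0\}\cap[0,\bar\tau],\qquad \alpha=\frac1\omega\sqrt{\frac{d\log T}T}.$$

Since $\omega^2\ge1/2$, we have $\alpha\le\sqrt{2M/T}$. We also have $\beta_t\le3\sqrt\Lambda$. When $C_0$ and $C$ are large enough, the conditions $C\sqrt\Lambda\le b\le M$ and $T\ge M^8$ therefore ensure

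$$\alpha\bar\tau T^{1/4}+\frac{b\alpha\bar\tau^2}4\le1,\qquad b\bar\tau\sqrt{2/T}\le1,\qquad \frac{2\beta_t}b\le\frac{\tau_0}4. \tag{8}$$

**The environment.** Take $\theta^*=e_1$, and offer $\{e_1\}$ in the first $\lceil T/2\rceil$ rounds. From then on, $\|e_1\|_{\Sigma_{t-1}}\le\sqrt{2/T}$.

Each later action has a parameter $\tau$, which is zero for the zero action. Let $\tau^{(t)}$ be the parameter of $X_t$, with $\tau^{(t)}=0$ in the initial rounds. Call a later round $t$ *active* if

$$\alpha^2\sum_{i<t}(\tau^{(i)})^2\le\frac{d\log T}{32}.$$

Inactive rounds offer $\{0\}$.

In an active round, write $V=V_{t-1}$. Let $H$ be the intersection of $e_1^\perp$ with the span of the eigenvectors of $V$ whose eigenvalues are at most $\sqrt T$. Draw $u_1,\dots,u_K$ by the construction of Lemma 2, with $U=V^{-1/2}H$ and $\Gamma=\Gamma_{t-1}$. Offer the zero action together with

$$a(u,\tau)=\alpha\tau V^{1/2}u-\frac{b\alpha\tau^2}4e_1,\qquad u\in\{\pm u_1,\dots,\pm u_K\},\quad\tau\in\mathcal T .$$

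There are at most $CK\log M$ actions, and in case 1 the rule is history-based. Since $\|V^{1/2}u\|\le T^{1/4}$, (8) shows that $\|a(u,\tau)\|\le1$ and $\|a(u,\tau)\|_{\Sigma_{t-1}}\le2\alpha\tau$. The zero action is optimal, and $a(u,\tau)$ has regret $b\alpha\tau^2/4$.

It remains to check the dimension of $U$. In an active round, the matrix determinant lemma gives

$$\log\det V\le\log T+4\alpha^2\sum_{i<t}(\tau^{(i)})^2\le(1+d/8)\log T .$$

All eigenvalues of $V$ are at least one, so at most $2+d/4$ of them exceed $\sqrt T$. Hence $\dim U\ge3d/4-3\ge d/2$.

**Regret in an active round.** Suppose $\mathcal E_t\cap\mathcal G_{t-1}$ holds. Write $\tilde\theta=\mu_{t-1}+b\mathbf A_{t-1}\zeta_t$, and consider the event

$$D=\{m\ge\tau_0,\ \|\Gamma\zeta_t\|\le\bar\tau\}.$$

For $a=a(u,\tau)$,

$$\langle a,\tilde\theta\rangle=b\alpha\tau\langle u,\Gamma\zeta_t\rangle-\frac{b\alpha\tau^2}4\big(1+b\langle e_1,\mathbf A_{t-1}\zeta_t\rangle\big)+\langle a,\mu_{t-1}-\theta^*\rangle .$$

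On $D$, (1) and (8) give $b|\langle e_1,\mathbf A_{t-1}\zeta_t\rangle|\le1$. The last term has absolute value at most $2\alpha\tau\beta_t\le b\alpha\tau m/4$. Therefore

$$b\alpha\tau\Big(\langle u,\Gamma\zeta_t\rangle-\frac\tau2-\frac m4\Big)\le\langle a,\tilde\theta\rangle\le\frac54b\alpha\tau m .$$

Some offered action has $\langle u,\Gamma\zeta_t\rangle=m$ and $\tau\in(m/2,m]$. Its sampled value is at least $b\alpha m^2/8$. The upper bound then forces $\tau^{(t)}\ge m/10$, so $\Delta_t\ge b\alpha m^2/400$ on $D$.

Now average over the fresh directions and $\zeta_t$. By Lemma 2 and $\omega^2\ge1/2$,

$$\mathbb E[m^2\mathbf 1_D]\ge c_2\omega^2-\tau_0^2-\frac{\mathbb E\|\Gamma\zeta_t\|^4}{\bar\tau^2}\ge\frac{c_2\omega^2}2 .$$

The conditional expected regret of the round is thus at least $cb\alpha\omega^2$.

**Summation.** If some later round is inactive, then

$$R(T)=\frac{b\alpha}4\sum_t(\tau^{(t)})^2\ge\frac{bd\log T}{128\alpha}=\frac{\omega b\sqrt{dT\log T}}{128}.$$

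If this has probability at least $1/4$, the theorem follows. Otherwise, each of the last $\lfloor T/2\rfloor$ rounds is active and satisfies $\mathcal E_t\cap\mathcal G_{t-1}$ with probability at least $3/4-2\delta\ge1/2$. In that case,

$$\mathbb ER(T)\ge cTb\alpha\omega^2=c\,\omega b\sqrt{dT\log T}.\qquad∎$$

### C.3 Proof of Corollary 1

With $\delta=1/T$ we have $\Lambda\asymp d\log T$. Since $R(T)\le2T$, Theorem 2 gives $\mathbb ER(T)\le CW_Kd\sqrt T\log T$. For compact sets, apply case 1 of Theorem 3 with $K=\lceil e^d\rceil$.

For sets with at most $K$ actions, apply Theorem 3 with $K'=\lfloor K/(C\log M)\rfloor$. The condition on $K$ gives $\log2K'\asymp\log2K$. Splitting $K$ vectors into groups of size $K'$ gives

$$Q_K\le\lceil K/K'\rceil Q_{K'}\le CQ_{K'}\log M .$$

So $W_K^2\le C\omega^2\log T\log M$ in case 2. For sub-Gaussian references, $Q_K\le C\log2K$, and case 1 already gives $W_K\le C\omega$. ∎

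## Appendix D. Specific distributions

**Perturbations.** Unit-norm, $M^{-1/2}$-sub-Gaussian vectors satisfy Assumption 2 with $\sigma=1$.

Suppose instead that $\sqrt M\mathbf z$ has independent coordinates distributed as a centered, unit-variance, sub-Gaussian variable $\chi$. Then

$$\mathbb Ee^{-x\|\mathbf z\|^2}\le\exp\big(-x+x^2\mathbb E\chi^4/(2M)\big).$$

It suffices to take $\sigma^2$ at least as large as both $\mathbb E\chi^4$ and the variance proxy of $\chi$. Appendix A does not require the rows of $\mathbf Z_0$ to have the same law as the later perturbations, provided both laws satisfy Assumption 2.

**General references.** Bounding the maximum by the sum gives $Q_K\le K$. Bounding it by $\|\zeta\|^2$ gives $Q_K\le M$.

**Gaussian, sphere and cube.** These references are 1-sub-Gaussian, so (2) gives $Q_K\le C\log2K$.

**Coordinate and plain ensemble.** Here $\zeta$ is uniform on $\{\pm\sqrt Me_j\}$ or on $\{\sqrt Me_j\}$. Choosing $\min\{K,M\}$ distinct coordinate vectors attains the general upper bound.

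**Sparse.** Here $\zeta$ has a uniformly random support of size $s$, with independent entries $\pm\sqrt{M/s}$ on it. Given the support, every unit projection is $\sqrt{M/s}$-sub-Gaussian, so $Q_K\le C(M/s)\log2K$. Conversely, the support meets $k=\min\{K,M\}$ fixed coordinates with probability at least $1-e^{-ks/M}$. Hence $Q_K\ge(1-e^{-1})\min\{K,M/s\}$.
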